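# Sharp Bounds on the Additive Compositionality of Logarithmic Co-occurrence Vectors under Zipf's Law

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how far the logarithmic context vector of a phrase can lie from a weighted average of the vectors of its words. We assume that the co-occurrence probabilities of the phrase and of each word follow Zipf's law, and that the contexts of each word include those of the phrase. With no independence assumption, we find the exact worst-case error for every phrase length and every convex loss. The squared-error bound extends to arbitrary positive data on a finite lexicon, with a remainder measuring how far the two assumptions fail. We also find the exact worst-case squared error when the words are conditionally independent given the phrase and positively dependent on it. This second bound is strictly smaller than the bigram bound of Tian, Okazaki and Inui whenever the bigram accounts for at most one fifth of the occurrences of each word. For very strong collocations it is larger, and necessarily so.

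## 1. Introduction

Averaging word vectors is one of the oldest ways to represent a phrase [7], [10]. Explanations of its success have used latent variable models [3], uniform word frequencies [5], exact identities containing paraphrase and dependence errors [1], and expansions valid for small point-wise mutual information [11].

Tian, Okazaki and Inui [17] related the error of averaging to the strength of a collocation. Let $\tau_i$ be the proportion of occurrences of a word $t_i$ that fall outside a given bigram, and let $n$ be the size of the context lexicon. For centered logarithmic context vectors, their main result is

$$\frac1n\Big\|\mathbf w_{t_1t_2}-\frac12(\mathbf w_{t_1}+\mathbf w_{t_2})\Big\|^2\le\frac12(\tau_1^2+\tau_2^2+\tau_1\tau_2).\tag{1}$$

The derivation combines a generalized Zipf's law, the overlap of contexts, and assumptions of independence and positive correlation. It also replaces the logarithm of a mixture by a mixture of logarithms. The error of that step depends on the ratios of the probabilities, so it does not disappear when the probabilities are small. The journal article [18] states the same bound as an infinite-lexicon limit, for smoothed and normalized vectors and a different form of Zipf's law. Its assumptions are not comparable with ours, and our comparisons concern the model of Section 2.1.

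In this paper we keep the logarithm exact and treat phrases of any length $k$, with any nonnegative weights summing to one. We prove the following.

**(A)** Zipf's law and overlap alone give a sharp bound. One configuration is the worst for all convex losses at once, and the result extends to smoothed logarithms and to powers with exponent in $(0,1)$. When all $\tau_i$ equal $\tau$, the worst mean squared error of logarithmic vectors is $2\operatorname{Li}_2(\tau)$, where $\operatorname{Li}_2(x)=\sum_{j\ge1}x^j/j^2$ (Theorem 1).

**(B)** The squared-error bound holds for all positive data on a finite lexicon, up to an explicit remainder. For fixed $\tau_i$, the remainder is $O(n^{-1/2})$ under the exact rank-frequency law and overlap (Theorem 2).

**(C)** Conditional independence and positive dependence give a smaller sharp bound on the squared error (Theorem 3). For the plain average with all $\tau_i\le\tau$, it is at most $\tau^2+2\tau/k$.

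**(D)** After projection onto $d$ dimensions with coherence $\mu$, the squared error is $O(\mu d\max_i\tau_i^2)$, up to the remainder in (B). No independence is needed (Section 3).

**(E)** For bigrams, the bound in (C) is strictly below (1) when $\tau_1,\tau_2\ge4/5$. For small $\tau_1=\tau_2$, (1) fails in our model even under full independence (Section 4).

For one word, the worst configuration in (A) is an instance of the directional coupling of Nutz and Wang [12], which also appears in [2], [14]. We combine it with the classical extremality of comonotone sums [9]. What makes the $k$-word problem solvable is that, under Zipf's law, the $k$ worst-case errors are monotone functions of one variable. The main step in (C) is a sharp inequality for conditional means, whose proof uses Riesz's rising sun lemma [13].

## 2. Additive Compositionality

Let $t_0$ be a phrase with words $t_1,\dots,t_k$, and let $C$ be a lexicon of $n$ context words. Put $p_j(c):=\Pr(c\mid t_j)$. As in [17], the context vector $\mathbf w_j$ has entries $\ln p_j(c)-\alpha(c)-\beta_j$. The shift $\alpha$ is arbitrary, and $\beta_j$ makes the entries sum to zero. Given weights $a_i\ge0$ with $\sum_{i=1}^ka_i=1$, we study

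$$\mathbf e:=\mathbf w_0-\sum_{i=1}^ka_i\mathbf w_i,$$

which does not depend on $\alpha$. Throughout, $0<\tau_i<1$ and $q_i:=1-\tau_i$. Likewise $q:=1-\tau$ and $\delta:=-\ln q$. We write $x^+:=\max(x,0)$, and $U$ is uniform on $(0,1)$.

### 2.1 Generalized Zipf's Law and Overlap

In rank-frequency form, the generalized Zipf's law reads

$$p_j(c)=\frac1{H_n\,r_j(c)},\qquad H_n:=\sum_{r=1}^n\frac1r,\tag{2}$$

where $r_j:C\to\{1,\dots,n\}$ is a ranking that depends on the target. The context model of [17] writes $p_i=q_ip_0+\tau_ip_i'$. Here the *private part* $p_i'$ is the context distribution of $t_i$ outside the phrase. We use only the consequence

$$p_i(c)\ge q_i\,p_0(c)\qquad(c\in C).\tag{3}$$

For a uniformly chosen $c$, the law of $nH_np_j(c)=n/r_j(c)$ tends to a Pareto law. As in [17], we first work with this limit. Thus we consider random variables $Z_0,\dots,Z_k$ satisfying:

- **(Z)** $\Pr(Z_j\ge z)=1/z$ for $z\ge1$ and $0\le j\le k$;
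- **(O)** $Z_i\ge q_iZ_0$ almost surely, for $1\le i\le k$.

The centered strength $S_j:=\ln Z_j-1$ has variance one. The counterpart of $\frac1n\|\mathbf e\|^2$ is $E[T^2]$, where

$$T:=S_0-\sum_ia_iS_i.$$

We impose (Z) on the words and the phrase, which are the targets tested in [17]. The calculation there also treats the private parts as Zipfian, but the two requirements cannot hold exactly together. Indeed, if $Z_0$, $Z'$ and $qZ_0+\tau Z'$ all have the law in (Z), strict concavity of the logarithm forces $Z'=Z_0$.

### 2.2 Main Result

We allow a general transform $F$ in place of the logarithm. Call $F$ *admissible* if $x\mapsto F(e^x)$ is nondecreasing and convex on $[0,\infty)$ and $E|F(Z_0)|<\infty$. Examples are $\ln(z+b)$ and $\max(\ln z,b)$ for $b\ge0$, and $z^\lambda$ for $0<\lambda<1$. Define

$$\Lambda_\tau(u):=\begin{cases}u/q&(0<u\le q),\\(1-u)/\tau&(q<u<1),\end{cases}\qquad h_\tau(u):=F\Big(\frac1{\Lambda_\tau(u)}\Big)-F\Big(\frac1u\Big).$$

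The following theorem is proved in Appendix A.

**Theorem 1.** *Assume (Z) and (O). For every admissible $F$ and every convex $\varphi:\mathbb R\to\mathbb R$,*

$$E\,\varphi\Big(F(Z_0)-\sum_ia_iF(Z_i)\Big)\le\int_0^1\varphi\Big(-\sum_ia_ih_{\tau_i}(u)\Big)\,du.\tag{4}$$

*The variables $Z_i=1/\Lambda_{\tau_i}(1/Z_0)$ satisfy (Z) and (O) and give equality. In particular,*

$$E[T^2]\le\mathcal K:=\sum_{i,j}a_ia_jK(\tau_i,\tau_j)$$

*is a sharp bound, where $K$ is symmetric and*

$$K(\sigma,\tau)=2\operatorname{Li}_2(\sigma)-\ln(1-\sigma)\ln(\tau/\sigma)\qquad(\sigma\le\tau).$$

**(A1)** For the average of two words with $\tau_1\le\tau_2$, the bound is

$$\mathcal K=\tfrac32\operatorname{Li}_2(\tau_1)+\tfrac12\operatorname{Li}_2(\tau_2)-\tfrac12\ln(1-\tau_1)\ln(\tau_2/\tau_1).$$

It tends to zero with $\tau_1$ and $\tau_2$. So strong collocations are additively compositional, whatever the dependence between the words.

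**(A2)** If all $\tau_i=\tau$, then $\mathcal K=2\operatorname{Li}_2(\tau)$ for every $k$ and all weights. In the worst case, averaging then does no better than a single word.

**(B)** We now return to a finite lexicon, and let $p_0,\dots,p_k$ be any positive vectors. They may, for example, have had their low frequencies complemented as in [17]. Let $p_j^{(r)}$ be the $r$-th largest entry of $p_j$, and fix any scale $\kappa>0$. Put

$$\epsilon_j^2:=\int_0^1\ln^2\!\big(\kappa u\,p_j^{(\lceil nu\rceil)}\big)\,du,\qquad \nu_i^2:=\frac1n\sum_c\Big(\Big(\ln\frac{q_ip_0(c)}{p_i(c)}\Big)^+\Big)^2,$$

and $\Delta_i:=\epsilon_0+\epsilon_i+\nu_i$. Here $\epsilon_j$ measures the departure from Zipf's law, and $\nu_i$ vanishes under (3). Appendix B proves the following.

**Theorem 2.** *For all positive vectors $p_0,\dots,p_k$,*

$$\frac{\|\mathbf e\|}{\sqrt n}\le\sqrt{\mathcal K}+2\sum_i\frac{a_i\Delta_i}{\sqrt{\tau_i}},\qquad \frac{\|\mathbf e\|_1}{n}\le\sum_ia_i\big(2\ln(1+\tau_i)+3\Delta_i\big).\tag{5}$$

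*Under (2) and (3), the choice $\kappa=nH_n$ gives $\Delta_i\le4/\sqrt n$. For fixed weights and $\tau_i$, there are distributions satisfying (2) and (3) with $\frac1n\|\mathbf e\|^2\to\mathcal K$ as $n\to\infty$.*

### 2.3 Cancellation between Words

An intuition in [17] is that the private parts of different words cancel in the sum. By (A2), this needs an additional assumption. We use the following two.

- **(I)** Given $Z_0$, the variables $Z_1,\dots,Z_k$ are independent.
- **(P)** For all $i$ and $z$, $\Pr(Z_i\ge z\mid Z_0=z_0)$ is nondecreasing in $z_0$.

Condition (P) is positive regression dependence [8]. Both conditions hold when the phrase and the private parts are mutually independent, which is the baseline case in [17]. They also hold when the private parts are conditionally independent and stochastically increasing in $Z_0$. Define

$$m_\tau(u):=\ln\max(u,q)-\frac\tau q\ln\big(1-\min(u,q)\big),$$

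$$V(\tau):=2\int_0^1m_\tau(u)\ln u\,du,\qquad J(\sigma,\tau):=\int_0^1m_\sigma(u)\,m_\tau(u)\,du.$$

**Theorem 3.** *Assume (Z), (O), (I) and (P). Then*

$$E[T^2]\le\mathcal I:=\sum_ia_i^2V(\tau_i)+\sum_{i\ne j}a_ia_jJ(\tau_i,\tau_j).$$

*The four assumptions hold, with equality in the bound, for $Z_i=\max(q_iZ_0,\ q_i+\tau_iZ_i')$, where $Z_0,Z_1',\dots,Z_k'$ are independent and have the law in (Z).*

The proof is in Appendix C. If the $n$ context words carry independent copies of $(Z_0,\dots,Z_k)$, then $E[\frac1n\|\mathbf e\|^2]=(1-\frac1n)E[T^2]$. So the bound holds in expectation for such a lexicon of any size. Appendix D gives the closed forms

$$V(\tau)=2\ln q+\frac{2\tau}q\Big(\frac{\pi^2}6-\operatorname{Li}_2(\tau)\Big),\qquad J(\tau,\tau)=\frac{2(\tau+q\ln q)(q+\tau\ln\tau)}{q^2},\tag{6}$$

and the following simpler estimate.

**Corollary 4.** *We have $V(\tau)\le2\tau$ and $J(\sigma,\tau)\le\sigma\tau$. Hence, under the assumptions of Theorem 3,*

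$$E[T^2]\le2\sum_ia_i^2\tau_i+\sum_{i\ne j}a_ia_j\tau_i\tau_j.$$

**(C)** For the plain average with $\tau_i\le\tau$, this is at most $\tau^2+2\tau/k$. Cancellation divides the term linear in $\tau$ by $k$, so the error is of order $\tau^2$ once $k\ge1/\tau$.

## 3. Dimension Reduction

Let $Q$ be an $n\times d$ matrix with orthonormal columns, and put $\mathbf v_j:=Q^\top\mathbf w_j$. The truncated singular value decomposition has this form. The *coherence* $\mu$ of $Q$ is the least number such that every row has squared norm at most $\mu d/n$.

Since $Q^\top$ is a contraction, the Euclidean bound in (5) passes to the reduced vectors. The $\ell_1$ bound gives a second estimate.

**Corollary 5.** *For all positive $p_0,\dots,p_k$ and every such $Q$, even one computed from the same data,*

$$\frac1n\Big\|\mathbf v_0-\sum_ia_i\mathbf v_i\Big\|^2\le\mu d\,\Big(\sum_ia_i(2\tau_i+3\Delta_i)\Big)^2.$$

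*Proof.* The vector $Q^\top\mathbf e$ is a combination of the rows of $Q$ whose coefficients are the entries of $\mathbf e$. So $\|Q^\top\mathbf e\|\le\sqrt{\mu d/n}\,\|\mathbf e\|_1$, and (5) applies. ∎

**(D)** When the $\Delta_i$ are negligible and all $\tau_i=\tau$, the reduced squared error is at most $4\mu d\tau^2$. This improves on $\mathcal K\sim2\tau$ for $\tau$ below about $1/(2\mu d)$. The reason is that the worst squared error comes mainly from a fraction of about $\tau$ of the coordinates, and an incoherent projection retains little of it.

## 4. Comparison with the Earlier Bound

In this section $k=2$ and $a_1=a_2=\frac12$. Write $\mathcal B:=\frac12(\tau_1^2+\tau_2^2+\tau_1\tau_2)$ for the right side of (1). Both statements below are proved in Appendix D.

**Corollary 6.** *If $q_1,q_2\le1/5$, then*

$$\mathcal B-\mathcal I\ge\sum_{i=1}^2q_i\Big[\Big(\frac12+\frac{q_i}6\Big)\ln\frac1{q_i}-\frac{23}{24}+\frac{43}{72}q_i\Big]>0.$$

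**(E)** Both bounds tend to $3/2$ as $q_1,q_2\to0$. The gain of $\mathcal B$ over this value is linear in the $q_i$, whereas $\mathcal I$ gains an additional logarithmic factor. For strong collocations, in contrast, no bound of order $\tau^2$ is possible.

**Proposition 7.** *There is $c_0>0$ such that, for all sufficiently small $\tau=\tau_1=\tau_2$, some model satisfying (Z) and (O) has $Z_0$, $Z_1-qZ_0$ and $Z_2-qZ_0$ mutually independent and $E[T^2]\ge c_0\tau$.*

Table 1 evaluates the three expressions.

| $\tau_1=\tau_2$ | 0.1 | 0.5 | 0.8 | 0.9 | 0.99 |
|---|---|---|---|---|---|
| $\mathcal B$, from [17] | 0.015 | 0.375 | 0.960 | 1.215 | 1.470 |
| $\mathcal I$, sharp under (Z), (O), (I), (P) | 0.070 | 0.464 | 0.928 | 1.151 | 1.443 |
| $\mathcal K$, sharp under (Z), (O) | 0.205 | 1.164 | 2.150 | 2.599 | 3.177 |

**Table 1.** Mean squared error for the average of two word vectors.

## 5. Discussion

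The results separate three effects. Zipf's law and overlap make the error vanish for strong collocations. Conditional independence makes averaging useful in the worst case. Incoherent projection reduces the order of the error in $\tau$.

We have run no corpus experiments. All quantities in Theorem 2 can be computed from smoothed co-occurrence counts, so its remainder can be measured directly. Theorem 3 concerns the exact law (Z) and the squared loss. We do not know whether its extremal model is the worst for every convex loss.

# Appendices

## A. The Worst Case under Arbitrary Dependence

### A.1 Convex Order

For integrable variables, write $D\preceq D'$ if $E\varphi(D)\le E\varphi(D')$ for all convex $\varphi$. We use two standard characterizations [15, Section 3.A]. Suppose the means are equal.

- $D\preceq D'$ if and only if $E(D-s)^+\le E(D'-s)^+$ for all real $s$.
- For nondecreasing $h$, on an atomless probability space, $D\preceq h(U)$ if and only if

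$$E[D1_A]\le\int_{1-y}^1h\qquad\text{whenever }\Pr(A)=y.\tag{7}$$

Now suppose $D_i\preceq h_i(U)$, with every $h_i$ nondecreasing. Then

$$\sum_ia_iD_i\preceq\sum_ia_ih_i(U),\qquad E[D_iD_j]\le\int_0^1h_ih_j,\tag{8}$$

the second inequality being for square-integrable $h_i,h_j$. The first follows by adding the inequalities (7); see [9].

For the second, let $f_i$ be the quantile function of $D_i$. The rearrangement inequality [6] gives $E[D_iD_j]\le\int f_if_j$. By (7), $\int f_i\psi\le\int h_i\psi$ for every nondecreasing $\psi\in L^2$, since $\psi$ is a limit of constants plus positive combinations of indicators $1_{(1-y,1)}$. Applying this twice gives $\int f_if_j\le\int h_if_j\le\int h_ih_j$.

### A.2 Proof of Theorem 1

The variables $U_j:=1/Z_j$ are uniform, and $q_iU_i\le U_0$. We fix $i$ and drop it from $\tau$ and $q$. For $0\le v\le1$,

$$\{\Lambda_\tau(U)<v\}=\{U<qv\}\cup\{U>1-\tau v\}.\tag{9}$$

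Hence $\Lambda_\tau(U)$ is uniform. Also $q\Lambda_\tau(u)\le u$. So the proposed extremal variables satisfy (Z) and (O), and they give equality in (4).

We claim that, for all $u,v\in[0,1]$,

$$\Pr(U_0\ge u,\ U_i<v)\le\Pr(U\ge u,\ \Lambda_\tau(U)<v).\tag{10}$$

By (O), the event $\{U_0<qv\}$ is contained in $\{U_i<v\}$. If $u\le qv$, both sides of (10) therefore equal $v-u$. If $u>qv$, the left side is at most $\min(1-u,\ v-qv)$, which by (9) is the right side.

Put $D_i:=F(Z_i)-F(Z_0)$. For every real $s$,

$$E(D_i-s)^+=\int_{\mathbb R}\Pr\big(F(1/U_0)\le z-s,\ F(1/U_i)>z\big)\,dz.$$

Since $F$ is monotone, each event here has the form in (10), up to a null set. Both $D_i$ and $h_\tau(U)$ have mean zero, so $D_i\preceq h_\tau(U)$.

Next, $h_\tau$ is nondecreasing. Write $f(x):=F(e^x)$. On $(0,q]$ we have $h_\tau(u)=f(x-\delta)-f(x)$ with $x=-\ln u$, and this is nonincreasing in $x$ because $f$ is convex. On $[q,1)$, both $F(\tau/(1-u))$ and $-F(1/u)$ are nondecreasing in $u$. Now (8) gives (4).

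It remains to evaluate $K(\tau_1,\tau_2)=\int h_{\tau_1}h_{\tau_2}$ for $F=\ln$. Put $L:=\ln\frac U{1-U}$ and $s_\tau:=\ln(q/\tau)$. Then

$$h_\tau(U)=\max(\ln q,\ L+\ln\tau)=-\delta+(L-s_\tau)^+.\tag{11}$$

Since $E(L-s)^+=\ln(1+e^{-s})$, we have $E(L-s_\tau)^+=\delta$. The substitution $e^{-s}=x/(1-x)$ gives

$$E\big[((L-s_\tau)^+)^2\big]=2\int_{s_\tau}^\infty\ln(1+e^{-s})\,ds=2\int_0^\tau\frac{-\ln(1-x)}{x(1-x)}\,dx=2\operatorname{Li}_2(\tau)+\delta^2.$$

For $\tau_1\le\tau_2$, with $\delta_i:=-\ln q_i$, it follows that

$$K(\tau_1,\tau_2)=2\operatorname{Li}_2(\tau_1)+\delta_1^2+(s_{\tau_1}-s_{\tau_2})\delta_1-\delta_1\delta_2.$$

Substituting $s_{\tau_1}-s_{\tau_2}=\delta_2-\delta_1+\ln(\tau_2/\tau_1)$ gives the stated formula. ∎

## B. Finite Lexicons

Here $h_\tau$ is the function in (11), and $\|\cdot\|_p$ applied to a random variable or a function on $(0,1)$ is its $L^p$ norm.

### B.1 Violations of the Overlap Condition

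**Lemma 8.** *Let $X,Y$ be exponential variables of rate one with any joint law, and put $\eta:=(X-\delta-Y)^+$. There is a nondecreasing $\omega$ on $(0,1)$ such that*

$$Y-X\preceq(h_\tau+\omega)(U),\qquad\|\omega\|_2\le\|\eta\|_2/\sqrt\tau,\qquad\|\omega\|_1\le2E\eta.$$

*Proof.* Let $\Theta(y)$ be the integral over $(0,y)$ of the decreasing rearrangement of $\eta$. It is concave and nondecreasing, and $E[\eta1_A]\le\Theta(\Pr(A))$ for every event $A$. We show that, if $\Pr(A)=y\in(0,1)$,

$$E[(Y-X)1_A]\le\int_{1-y}^1h_\tau+\Theta\big(\min(qy/\tau,\ 1-y)\big).\tag{12}$$

If $y\ge\tau$, the minimum is $1-y$ and $\int_{1-y}^1h_\tau=(1-y)\delta$. Then (12) follows from

$$E[(Y-X)1_A]=E[(X-Y)1_{A^c}]\le(1-y)\delta+\Theta(1-y).$$

If $y<\tau$, put $z:=\ln(\tau/y)$, $x_0:=-\ln(1-y)$ and $s:=z-x_0$. Then $z\ge0$ and $s\ge-\delta$. We have the pointwise inequality

$$(Y-X-s)^+\le(Y-z)^+-(X-\delta-z)^++(x_0-X)^++\eta\,1\{X>z+\delta\}.$$

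To check it, suppose first that $Y\ge X-\delta$. The left side is the length of the possibly empty interval $[X+s,Y]$, which lies in $[X-\delta,Y]$. The first two terms on the right bound its length above $z$, and the third bounds its length below $z$. If instead $Y<X-\delta$, the left side vanishes, and the last term is at least $(X-\delta-z)^+-(Y-z)^+$.

The expectation of the right side is at most $y/\tau-qy/\tau+(x_0-y)+\Theta(qy/\tau)$. Hence

$$E[(Y-X)1_A]\le ys+x_0+\Theta(qy/\tau).$$

By (11), $\int_{1-y}^1h_\tau=y\ln(\tau/y)-(1-y)\ln(1-y)=ys+x_0$. This proves (12).

The last term of (12) is concave in $y$ and vanishes at $0$ and $1$. It therefore equals $\int_{1-y}^1\omega$ for a nondecreasing $\omega$ of mean zero, and (7) gives the comparison. Differentiating on each side of $y=\tau$ gives

$$\|\omega\|_2^2=\Big(\frac q\tau+1\Big)\int_0^q(\Theta')^2\le\frac{\|\eta\|_2^2}\tau,\qquad\|\omega\|_1=2\Theta(q)\le2E\eta.\qquad∎$$

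### B.2 Proof of Theorem 2

Let $r_j$ rank the entries of $p_j$ in decreasing order. Choose $c\in C$ and $\xi\in(0,1)$ uniformly and independently, and put

$$X_j:=-\ln\frac{r_j(c)-\xi}n,\qquad\hat X_j:=\ln\big(\kappa p_j(c)\big).$$

Each $X_j$ is exponential of rate one, and $\|X_j-\hat X_j\|_2=\epsilon_j$. Therefore $\eta_i:=(X_0+\ln q_i-X_i)^+$ satisfies $\|\eta_i\|_2\le\Delta_i$.

Put $T:=X_0-\sum_ia_iX_i$. Lemma 8 and (8) give $-T\preceq\sum_ia_i(h_{\tau_i}+\omega_i)(U)$. Also $\|h_\tau\|_1=2E(L+\ln\tau)^+=2\ln(1+\tau)$. Hence

$$\|T\|_2\le\sqrt{\mathcal K}+\sum_i\frac{a_i\Delta_i}{\sqrt{\tau_i}},\qquad\|T\|_1\le\sum_ia_i\big(2\ln(1+\tau_i)+2\Delta_i\big).$$

The entry of $\mathbf e$ at $c$ is the centered version of $\hat X_0-\sum_ia_i\hat X_i$. Since $ET=0$ and centering does not increase the $L^2$ norm, this entry differs from $T$ by a variable of $L^2$ norm at most $\sum_ia_i\Delta_i$. This proves (5).

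Under (2) and (3), with $\kappa=nH_n$, we have $\nu_i=0$ and

$$n\epsilon_j^2=\sum_{r=1}^n\int_0^1\ln^2\frac r{r-\xi}\,d\xi\le2+\sum_{r\ge2}\frac1{3(r-1)^2}<4.$$

So $\Delta_i\le4/\sqrt n$.

For sharpness, take $C=\{1,\dots,n\}$ and $r_0(c)=c$. Set $r_i(c):=\lfloor c/q_i\rfloor$ for $c\le q_in$; these values are distinct and lie in $C$. Give the unused ranks to the remaining $c$ in reverse order. Then $q_ir_i(c)\le c$ for all $c$, so the distributions (2) satisfy (3).

There are $\tau_ir+O(1)$ unused ranks at most $r$. Consequently $r_i(\lceil nu\rceil)/n\to\Lambda_{\tau_i}(u)$ for almost every $u$. The entry of $\mathbf e$ at $c$ is $\sum_ia_i\ln(r_i(c)/c)$, because these numbers already sum to zero. Fatou's lemma gives $\liminf\frac1n\|\mathbf e\|^2\ge\mathcal K$, and (5) gives the matching upper limit. ∎

## C. The Worst Case under Conditional Independence

### C.1 An Inequality for Conditional Means

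**Lemma 9.** *Let $U,W$ be uniform on $(0,1)$, with $qW\le U$. Suppose that $G_v(u):=\Pr(W\le v\mid U=u)$ is nonincreasing in $u$ for every $v$. Then $m(u):=E[\ln(U/W)\mid U=u]$ satisfies $m(U)\preceq m_\tau(U)$.*

*Proof.* Since $-\ln W=\int_0^11\{W\le v\}\,dv/v$, we have

$$m(u)=\int_0^1\big(G_v(u)-1\{u\le v\}\big)\frac{dv}v.\tag{13}$$

Consider first $W^*:=\min(U/q,\ 1/(q+\tau Z'))$, where $Z'$ is independent of $U$ and has the law in (Z). Its conditional distribution function is

$$G_v^*(u)=\begin{cases}1&(u\le qv),\\ \tau v/(1-qv)&(u>qv).\end{cases}$$

This is nonincreasing in $u$ and has integral $v$, so $W^*$ satisfies the hypotheses. Substituting it in (13) gives $m_\tau$. In particular, the increasing function $m_\tau$ has mean zero, as does $m$.

By (7), it suffices to prove $\int_Am\le\int_{1-y}^1m_\tau$ for every $A\subset(0,1)$ of measure $y\in(0,1)$. By approximation, we may take $A$ to be a finite union of intervals. Let $B$ be the interior of its complement, and define

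$$\Phi(u):=|A\cap(0,u)|,\qquad\varrho(w,x):=\frac{\Phi(x)-\Phi(w)}{x-w},\qquad M(w):=\sup_{w<x\le1}\varrho(w,x).$$

For $w\in B$ the supremum is attained. Let $b(w)$ be the largest point attaining it.

*Step 1: reduction to chords.* Fix $v\in(0,1)$. For $x\le v\le x'$, let $\ell(x,x')$ be the height at $v$ of the chord of $\Phi$ from $x$ to $x'$, with $\ell(v,v):=\Phi(v)$. For $0\le w\le v$, put

$$\chi(w):=\max\{\ell(x,x'):\ w\le x\le v\le x'\le1\}.$$

This is the value at $v$ of the least concave majorant of $\Phi$ on $[w,1]$.

The function $G_v$ is nonincreasing, equals one on $(0,qv)$, and has integral $v$. So $G_v(u)=\Pr(N>u)$ almost everywhere, for some variable $N\in[qv,1]$ with mean $v$. Jensen's inequality gives

$$\int_AG_v=E\,\Phi(N)\le\chi(qv).$$

For $x<v$, except at the finitely many endpoints of $A$,

$$\frac{\partial\ell}{\partial x}(x,x')=\frac{x'-v}{x'-x}\big(1_A(x)-\varrho(x,x')\big).\tag{14}$$

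Hence $\chi$ is Lipschitz. It is also nonincreasing, with $\chi(v)=\Phi(v)$.

Take $w\in(0,v)$, not an endpoint of $A$, at which $\chi'(w)$ exists and is negative. Let $(x,x')$ attain $\chi(w)$. Then $x=w$ and $x'>v$, since otherwise $\chi$ would be constant on an interval to the right of $w$. Near $w$, the function $\chi$ lies above $\ell(\cdot,x')$ and touches it at $w$. So $\chi'(w)$ is given by (14), and its sign forces $w\in B$.

No point of the graph of $\Phi$ over $[w,1]$ lies above the line through this chord. Otherwise, using that point as one endpoint would increase the height at $v$. Thus $\varrho(w,x')=M(w)$ and $x'\le b(w)$. Since $(x'-v)/(x'-w)$ increases with $x'$, integrating $-\chi'$ yields

$$\int_AG_v-\Phi(v)\le\int_{B\cap(qv,v)}M(w)\,\frac{(b(w)-v)^+}{b(w)-w}\,dw.\tag{15}$$

Now integrate against $dv/v$, use (13), and substitute $v=wt$. We obtain

$$\int_Am\le\int_BM(w)\,\Gamma\Big(\frac w{b(w)}\Big)dw,\qquad\Gamma(\theta):=\int_1^{1/q}\frac{(1-\theta t)^+}{1-\theta}\,\frac{dt}t.\tag{16}$$

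When $A=(1-y,1)$ and $G=G^*$, both (15) and (16) are equalities. Indeed, in that case $\int_AG_v^*=\ell(qv,1)$, while $b(w)=1$ and $M(w)=y/(1-w)$ on $B$. Integrating (14) with $x'=1$ gives the equality.

*Step 2: two maximal estimates.* The function $\Gamma$ is continuous and nonincreasing on $(0,1)$, and tends to zero at $1$. So it is a positive mixture of indicators $1_{(0,\theta)}$. It therefore suffices to prove, for each $\theta\in(0,1)$, that

$$\int_BM(w)\,1\{w<\theta b(w)\}\,dw\le y\min\Big(\ln\frac1y,\ \ln\frac1{1-\theta}\Big),\tag{17}$$

because (17) is an equality for $A=(1-y,1)$.

The rising sun lemma [13] gives $|\{M>\lambda\}|\le y/\lambda$ for $\lambda>0$. Also $M\le1$, and $M=1$ almost everywhere on $A$. Hence

$$\int_BM\le\int_0^1\min(1,\ y/\lambda)\,d\lambda-y=y\ln\frac1y.$$

For the other estimate, we first show that the intervals $(w,b(w))$ are nested:

$$w',w\in B,\quad w'<w<b(w')\quad\Longrightarrow\quad b(w)\le b(w').\tag{18}$$

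Put $\lambda:=M(w')$. On $[w',1]$, the last maximum point of $\Phi(x)-\lambda x$ is $b(w')$. Thus $\varrho(w,b(w'))\ge\lambda$, while $\varrho(b(w'),x)<\lambda$ for $x>b(w')$. For such $x$ it follows that $\varrho(w,x)<\varrho(w,b(w'))$, which proves (18).

Since $M(w)=|A\cap(w,b(w))|/(b(w)-w)$, Fubini's theorem rewrites the left side of (17) as

$$\int_A\int_{B_u}\frac{dw}{b(w)-w}\,du,\qquad B_u:=\{w\in B:\ w<u<b(w),\ w<\theta b(w)\}.$$

Suppose $B_u$ is nonempty, and let $w_*$ be its supremum. For $w'\le w$ in $B_u$, (18) gives $b(w')\ge b(w)>w/\theta$. Hence $b\ge w_*/\theta$ throughout $B_u$. The inner integral is then at most

$$\int_0^{w_*}\frac{dw}{w_*/\theta-w}=\ln\frac1{1-\theta}.$$

This proves (17) and the lemma. ∎

### C.2 Proof of Theorem 3

Put $U_j:=1/Z_j$, $D_i:=\ln(U_0/U_i)$ and $\bar D_i:=E[D_i\mid U_0]$. Then $T=-\sum_ia_iD_i$. By (P), Lemma 9 applies and gives $\bar D_i\preceq m_{\tau_i}(U)$.

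The variables $\ln U_i$ and $\ln U_0$ have the same second moment. Expanding the square and using (8), we get

$$E[D_i^2]=2E[D_i\ln U_0]=2E[\bar D_i\ln U_0]\le V(\tau_i).$$

For $i\ne j$, (I) and (8) give

$$E[D_iD_j]=E[\bar D_i\bar D_j]\le J(\tau_i,\tau_j).$$

Summing with weights $a_ia_j$ proves the bound. In the stated extremal model, each pair $(U_0,U_i)$ has the law of $(U,W^*)$ with $\tau=\tau_i$, and (I) holds. So $\bar D_i=m_{\tau_i}(U_0)$, and every inequality above is an equality. ∎

## D. Evaluation and Comparison of the Bounds

### D.1 Proof of (6) and Corollary 4

Put $g_\tau(u):=m_\tau(u)-\ln u$ and $\rho_\tau:=\operatorname{Cov}(g_\tau(U),-\ln U)$. Then

$$V(\tau)=2(1-\rho_\tau),\qquad J(\sigma,\tau)=1-\rho_\sigma-\rho_\tau+\operatorname{Cov}(g_\sigma(U),g_\tau(U)).\tag{19}$$

The function $g_\tau$ is constant on $(q,1)$, and $-g_\tau'(t)=\frac{1-t/q}{t(1-t)}$ on $(0,q)$. We use Hoeffding's identity [8] in the form

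$$\operatorname{Cov}(f(U),g(U))=\int_0^1\!\!\int_0^1\big(\min(t,t')-tt'\big)f'(t)g'(t')\,dt\,dt'.$$

It gives

$$\rho_\tau=\int_0^q\frac{1-t/q}{1-t}\ln\frac1t\,dt,\qquad\operatorname{Var}g_\tau(U)=2\int_0^q\frac{1-t'/q}{t'}\int_0^{t'}\frac{1-t/q}{1-t}\,dt\,dt'.\tag{20}$$

The formula for $V$ in (6) follows from $\frac{1-t/q}{1-t}=\frac1q-\frac\tau{q(1-t)}$ and $\int_0^q\frac{\ln(1/t)}{1-t}dt=\frac{\pi^2}6-\operatorname{Li}_2(\tau)$.

Direct integration shows that $\ln\max(U,q)$ and $-\ln(1-\min(U,q))$ have variances $2\tau+2q\ln q-\tau^2$ and $2q+2\tau\ln\tau-q^2$. Their covariance is $(\tau+\ln q)(q+\ln\tau)$. Combining these gives the formula for $J(\tau,\tau)$ in (6). Equivalently,

$$J(\tau,\tau)=2\tau^2\psi(\tau)\psi(q),\qquad\psi(x):=\frac{x+(1-x)\ln(1-x)}{x^2}=\int_0^1\frac{1-t}{1-xt}\,dt.$$

As a mixture of log-convex functions, $\psi$ is log-convex. Since $\psi(0)=\frac12$ and $\psi(1)=1$, we have $\psi(\tau)\psi(q)\le2^{-q}2^{-\tau}=\frac12$. Thus $\|m_\tau\|_2\le\tau$.

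The Cauchy–Schwarz inequality now gives $J(\sigma,\tau)\le\sigma\tau$. It also gives $V(\tau)=2\operatorname{Cov}(m_\tau(U),\ln U)\le2\tau$. ∎

### D.2 Proof of Corollary 6

By (19),

$$\mathcal I=\tfrac32-\rho_{\tau_1}-\rho_{\tau_2}+\tfrac12\operatorname{Cov}(g_{\tau_1}(U),g_{\tau_2}(U)).$$

On the other hand, $\mathcal B=\frac32-\frac32(q_1+q_2)+\frac12(q_1^2+q_2^2+q_1q_2)$. We bound the covariance by the average of the two variances and discard the positive term $\frac12q_1q_2$. This gives

$$\mathcal B-\mathcal I\ge\sum_{i=1}^2\Big(\rho_{\tau_i}-\frac32q_i+\frac12q_i^2-\frac14\operatorname{Var}g_{\tau_i}(U)\Big).$$

In (20), use $\frac1{1-t}\ge1+t$ in the first integral and $\frac{1-t/q}{1-t}\le1-\frac{\tau t}q$ in the second. We obtain

$$\rho_\tau\ge q\Big(\frac\delta2+\frac34\Big)+q^2\Big(\frac\delta6+\frac5{36}\Big),\qquad\operatorname{Var}g_\tau(U)\le\frac56q+\frac16q^2.$$

Substitution gives the claimed lower bound.

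As a function of $\delta$, the bracket in that bound is $\frac\delta2-\frac{23}{24}+e^{-\delta}(\frac\delta6+\frac{43}{72})$. At $\delta=\ln5$ it exceeds $0.019$. For $\delta\ge\ln5$ its derivative is at least $\frac12-\frac1{6e}-\frac{31}{360}>0$. So it is positive whenever $q\le1/5$. ∎

### D.3 Proof of Proposition 7

The law of $Z_0-1$ is a generalized gamma convolution [16], and every such law is self-decomposable [4]. This means that, for each $q\in(0,1)$, there is a variable $R$ independent of $Z_0$ such that $q(Z_0-1)+R$ has the law of $Z_0-1$. The support of that law begins at zero, so $R\ge0$.

Take copies $R_1,R_2$ of $R$ with $Z_0,R_1,R_2$ mutually independent, and set $Z_i:=qZ_0+\tau+R_i$. Then (Z), (O) and the required independence hold.

Let $\mathcal L(\theta):=\int_0^\infty e^{-\theta z}(1+z)^{-2}dz$, so that $Ee^{-\theta R}=\mathcal L(\theta)/\mathcal L(q\theta)$. Since $\theta\mathcal L(\theta)\to1$ as $\theta\to\infty$, we have $\Pr(R>0)=\tau$. Put $\gamma:=-\mathcal L'(1)>0$. As $\mathcal L$ is convex and at most one,

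$$\gamma\tau\le\frac{\mathcal L(q)-\mathcal L(1)}{\mathcal L(q)}=E[1-e^{-R}]\le\frac\gamma2\tau+\Pr(R>\gamma/2).$$

So the event $\{R_1>\gamma/2,\ Z_0<2\}$ has probability at least $\gamma\tau/4$. On this event, $Z_1/Z_0\ge q+\gamma/4$ and $Z_2/Z_0\ge q$. Hence

$$-T\ge\tfrac12\ln\big(q(q+\gamma/4)\big).$$

The right side tends to a positive constant as $\tau\to0$, which proves the claim. ∎
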